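# Copula-free sharp bounds in the transformed linear model with log-concave errors for survival data with dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for dependently censored data are usually identified by choosing a copula family. The transformed linear model of Yu and Zhang also requires log-concave error densities, as a technical condition. We ask what this shape restriction identifies once the copula and the parametric margins are removed. Given the transformation and the regression coefficients, we show that there is a largest survival function compatible with the data, obtained by freezing a subdistribution hazard at its maximum. Every quantile, and the mean on the transformed scale, then has a finite sharp upper bound, however heavy the censoring. If only the error survival functions are log-concave, we obtain sharp bounds on both sides, for the margins and for Kendall's $\tau$. We also find the best constant in a universal bound on the complete-case bias. Finally, we construct an upper confidence band that is valid at every sample size. Under a curvature condition it approaches the sharp bound at the rate $n^{-2/5}$, which is optimal.

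## 1. Introduction

In many survival studies a subject leaves observation for a reason related to the prognosis. The survival time $T$ and the censoring time $C$ are then dependent, and only the smaller one is recorded. Such data do not identify the distribution of $T$ (Tsiatis, 1975). The assumption-free bounds of Peterson (1976), refined by Crowder (1991) and Bedford and Meilijson (1997), allow every censored subject to live arbitrarily long. They give no upper bound for the mean or for the upper quantiles.

Most remedies restrict the dependence. Slud and Rubinstein (1983) bound a ratio of conditional hazards, Zheng and Klein (1995) take the copula as known, and Czado and Van Keilegom (2023) combine parametric copulas with parametric margins. Hiabu et al. (2023), Akhmedov (2026) and Tedesco (2026) leave the margins free, but need an Archimedean copula and exclusion restrictions. Deresa and Van Keilegom (2021) apply one unknown transformation to both times and assume bivariate normal errors. Yu and Zhang (2024) replace normality by a parametric copula with parametric margins.

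The last model also carries shape restrictions. Its Assumption (A7) makes both error densities log-concave, and its Condition (C6) does the same for the minimum of the errors. We ask how much can be learned from log-concavity alone. With continuous covariates and a rank condition, the transformation and the coefficients are identified without a copula (Lee, 2006). With bounded covariates, what remains unidentified is the error law, which determines both the survival curve and the association.

Our contribution has three parts. First, we find the sharp bounds on the error margins, with no restriction on the copula. Second, we find the sharp bounds on Kendall's $\tau$ and the best constant in a bound on the complete-case bias. Third, we give finite-sample confidence bounds and determine their optimal rate.

The closest use of shape restrictions known to us is by Miratrix et al. (2018), who combine log-concavity with bounds on selection probabilities in a sampling problem. We need no such bounds. Heckman and Honoré (1990) study implications of log-concavity in the Roy model. Our comparisons with the exponential law follow the method of Barlow and Proschan (1975). One of the couplings used for Kendall's $\tau$ is that of Arnold et al. (2020) and Nutz and Wang (2022).

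Section 2 describes the model and states the identification results. Section 3 gives the inference procedures and Section 4 their properties. Section 5 works out two examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Model specification

### 2.1. Linear transformation model

Let $T$, $C$ and the administrative censoring time $A$ be real-valued, and let $X$ and $W$ be covariate vectors. The model is

$$
H(T)=X^\top\beta+\varepsilon_T,\qquad H(C)=W^\top\eta+\varepsilon_C, \tag{2.1}
$$

where $H$ is an increasing bijection of $\mathbb R$. We observe the covariates, $Z=\min(T,C,A)$, and the indicators $\Delta=I(Z=T)$ and $\xi=I(Z=C)$.

We consider two classes of distribution functions:

$$
\mathcal L=\{F: F\text{ has a log-concave density}\},\qquad
\mathcal I=\{F: 1-F\text{ is log-concave}\}.
$$

The class $\mathcal I$ consists of the laws with nondecreasing hazard, and $\mathcal L\subset\mathcal I$. The normal law and the family $f_\lambda(u)=e^u(1+\lambda e^u)^{-1-1/\lambda}$ used by Yu and Zhang belong to $\mathcal L$. We always take upper semicontinuous versions of log-concave functions.

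### 2.2. Distribution of the observation

Put $V=\min(T,C)$, $\delta=I(T<C)$, $D=W^\top\eta-X^\top\beta$ and $\gamma=\varepsilon_T-\varepsilon_C$. Then

$$
H(V)-X^\top\beta=\min(\varepsilon_T,\varepsilon_C+D),\qquad \delta=I(\gamma<D).
$$

Let $d_-\le d_+$ be the endpoints of the support of $D$. Define

$$
\begin{aligned}
V_T&=\min(\varepsilon_T,\varepsilon_C+d_+), & G_T(u)&=P(\varepsilon_T\le u,\ \gamma<d_+),\\
V_C&=\min(\varepsilon_C,\varepsilon_T-d_-), & G_C(u)&=P(\varepsilon_C\le u,\ \gamma>d_-).
\end{aligned} \tag{2.2}
$$

For $j\in\{T,C\}$, let $M_j$ be the distribution function of $V_j$ and $g_j$ the density of $G_j$. These describe the residuals at the covariate value where error $j$ is least often hidden. We assume the following throughout.

- **(A1)** The errors have a joint density and are independent of $(X,W)$.
- **(A2)** Given $(X,W)$, the time $A$ is independent of $(T,C)$ and is not bounded above.
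- **(A3)** The index $D$ is bounded.
- **(A4)** For $j=T,C$, we have $G_j\not\equiv0$ and $M_j<1$ everywhere.

By (A2), the law of $(V,\delta)$ given the covariates is identified. Assumption (A4) holds if the joint error density is positive.

We hold $(H,\beta,\eta)$ fixed. An error law, independent of the covariates, is *compatible* if it yields the true law of $(V,\delta,X,W)$. A compatible law need not have a joint density. It includes a binary variable that sets $\delta$ in case of a tie $T=C$.

**Proposition 2.1.** *Continuous distribution functions $F_T,F_C$ are the margins of a compatible law if and only if, for $j=T,C$,*

$$
F_j-G_j\ \text{is nondecreasing}\qquad\text{and}\qquad F_j\le M_j. \tag{2.3}
$$

Without covariates, and apart from the treatment of ties, this is the known characterization of Crowder (1991) and Bedford and Meilijson (1997).

Let $\mathcal L_j$ and $\mathcal I_j$ be the members of $\mathcal L$ and $\mathcal I$ that satisfy (2.3). The identified sets for the pair of margins are $\mathcal L_T\times\mathcal L_C$ and $\mathcal I_T\times\mathcal I_C$. When one margin is considered, we drop $j$ from $g_j,G_j,M_j$.

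### 2.3. Bounds on the margins

Define the least log-concave majorant of $g$, and its integral, by

$$
\tilde g(t)=\inf\{e^{a+bt}: e^{a+bu}\ge g(u)\text{ for almost all }u\},\qquad
\tilde G(t)=\int_{-\infty}^t\tilde g,
$$

with $\inf\emptyset=\infty$. If $\int\tilde g=1$, put $F^*=\tilde G$. If $\int\tilde g<1$, the function

$$
\ell=\tilde g/(1-\tilde G)
$$

attains its maximum $\kappa\in(0,\infty)$ at some point $s$. We then let $F^*$ have density

$$
f^*(t)=\begin{cases}\tilde g(t),& t\le s,\\ \tilde g(s)e^{-\kappa(t-s)},& t>s.\end{cases} \tag{2.4}
$$

The hazard of $F^*$ follows $\ell$ up to its maximum and is constant afterwards. We write $S^*=1-F^*$.

**Theorem 2.1 (Log-concave densities).** *The set $\mathcal L_j$ is nonempty if and only if $\int\tilde g\le1$ and $F^*\le M$. In that case $F^*\in\mathcal L_j$, and the hazard of every $F\in\mathcal L_j$ is almost everywhere at least that of $F^*$. In particular,*

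$$
F^*\le F\le M\qquad\text{for all }F\in\mathcal L_j .
$$

*The function $M$ belongs to $\mathcal L_j$ if and only if $M\in\mathcal L$.*

Thus

$$
P(T>t\mid X=x)\le S_T^*\{H(t)-x^\top\beta\},
$$

and a single compatible law gives equality for all $t$ and $x$. If $\int\tilde g=1$, the margin is point identified. Otherwise the sharp upper bound on its mean is

$$
\mu^*=\int_{-\infty}^s t\,\tilde g(t)\,dt+\{1-\tilde G(s)\}(s+1/\kappa)<\infty .
$$

Without the shape restriction this bound is infinite whenever $\int g<1$, because $G+(M-G)(\cdot-b)$ satisfies (2.3) for every $b>0$.

If the joint error density is log-concave, then $g$ is log-concave (Prékopa, 1973). In this case $\tilde g=g$, and $\ell$ is the subdistribution hazard of Gray (1988). The condition $M\in\mathcal L$ is the log-concavity in Yu and Zhang's (C6), taken at the extreme value of $D$.

For the larger class $\mathcal I$, both extremes exist without further conditions. Starting from $\Lambda_0=0$, and with $0\cdot\infty=0$, define the increasing sequence

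$$
\Lambda_{k+1}(t)=\int_{-\infty}^t\operatorname*{ess\,sup}_{u<v}\{g(u)e^{\Lambda_k(u)}\}\,dv,
\qquad F^{\min}=1-\exp\Big(-\lim_k\Lambda_k\Big).
$$

Writing gcm for the greatest convex minorant, define

$$
\mathsf AF=1-\exp[-\operatorname{gcm}\{-\log(1-F)\}],\qquad
\mathsf BF(t)=G(t)+\inf_{u\ge t}\{F(u)-G(u)\}.
$$

**Theorem 2.2 (Log-concave survival functions).** *The set $\mathcal I_j$ is nonempty if and only if $F^{\min}\le M$. In that case:*

*(i) The sequence $(\mathsf{BA})^kM$ decreases to a limit $F^{\max}$. Both $F^{\min}$ and $F^{\max}$ belong to $\mathcal I_j$, and $F^{\min}\le F\le F^{\max}$ for all $F\in\mathcal I_j$.*

*(ii) If $g$ is log-concave, then $F^{\min}=F^*$. If $M\in\mathcal I$, then $F^{\max}=M$.*

This theorem also gives bounds when $H$ is not identified. Suppose that $H=\Psi\circ H_0$, where $H_0$ is known and $\Psi$ is an unknown increasing convex function. If $\varepsilon_T$ has convex cumulative hazard $\Lambda$, then within a covariate stratum $H_0(T)$ has the convex cumulative hazard $\Lambda\{\Psi(\cdot)-x^\top\beta\}$. The bounds for $\mathcal I$, computed in that stratum on the scale $H_0$, therefore remain valid. For example, the Yeo–Johnson transformation with parameter 0 serves as $H_0$ for the whole Yeo–Johnson family considered by Yu and Zhang.

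### 2.4. Bounds on the association and on the complete-case bias

Let $\tau_V$ be Kendall's $\tau$ of $(V_T,V_C)$, and put

$$
\begin{aligned}
\tau_-(F_T,F_C)&=\tau_V-4\sum_{j=T,C}\int(M_j-F_j)\,dM_j,\\
\tau_+(F_T,F_C)&=\tau_V-4\sum_{j=T,C}\int(M_j-F_j)\,dG_j .
\end{aligned}
$$

**Theorem 2.3 (Kendall's $\tau$).** *Suppose that the support of $D$ is the interval $[d_-,d_+]$, possibly a single point. Then $\tau_V$ is identified. For continuous $F_T,F_C$ satisfying (2.3), the values of Kendall's $\tau$ over the compatible laws with these margins form exactly the interval*

$$
[\tau_-(F_T,F_C),\ \tau_+(F_T,F_C)].
$$

*Consequently, when the identified set is nonempty:*

*(i) With margins in $\mathcal I$, the smallest compatible value is $\tau_-(F_T^{\min},F_C^{\min})$ and the largest is $\tau_+(F_T^{\max},F_C^{\max})$.*

*(ii) With margins in $\mathcal L$, the smallest is $\tau_-(F_T^*,F_C^*)$. The largest is $\tau_V$ if $M_T,M_C\in\mathcal L$.*

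Without covariates, $\tau_V=1$ and $M_T=M_C=M$. The lower bound in (ii) then becomes $4\int(F_T^*+F_C^*)\,dM-3$.

The next bound uses only three summaries of the data, and allows any censoring mechanism.

**Theorem 2.4 (Complete-case bias).** *Let $\varepsilon_T$ have a log-concave density, and let $q=P(\Delta=0)\in(0,1)$. Let $m_1$ and $\sigma_1$ be the mean and standard deviation of $H(Z)-X^\top\beta$ given $\Delta=1$. Then*

$$
|E\varepsilon_T-m_1|\le K(q)\,\sigma_1,\qquad
K(q)=\frac{q\log(1/q)}{\{(1-q)^2-q\log^2q\}^{1/2}} .
$$

*For every $q$, the constant $K(q)$ is the smallest possible.*

To two decimals, $K(0.1)=0.44$, $K(0.25)=1.21$ and $K(0.5)=3.51$.

## 3. Model estimation

We treat the margin of $\varepsilon_T$. Let $(Y_i,\delta_i)$, $i=1,\dots,n$, come from independent subjects with $D=d_+$ and no administrative censoring, where $Y_i=H(V_i)-X_i^\top\beta$. The procedures also cover the true margin if other subjects are used, or if $A$ is merged into $C$, since the true margin satisfies (2.3) for the resulting $G$ and $M$. Sharpness may then be lost.

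### 3.1. Estimation of the identified set

Let $\hat G(t)=n^{-1}\sum_i\delta_iI(Y_i\le t)$ and $\hat M(t)=n^{-1}\sum_iI(Y_i\le t)$. Fix $\alpha\in(0,1)$ and put $e_n=\{\log(4/\alpha)/(2n)\}^{1/2}$. For $\mathcal K\in\{\mathcal L,\mathcal I\}$, let $\hat{\mathcal K}_n$ consist of all $F\in\mathcal K$ such that

$$
F\le\hat M+e_n,\qquad F(b)-F(a)\ge\hat G(b)-\hat G(a)-2e_n\quad\text{for all }a<b.
$$

### 3.2. Estimation algorithm

An explicit upper band comes from a life table in which censored subjects stay at risk.

*Step 1.* Choose $h>0$ and split the sample into halves. In each half, let $N_k$ count the observed events in $(kh,(k+1)h]$. Let $R_k$ count the subjects with no observed event up to $kh$.

*Step 2.* Let $\hat k$ maximize $N_k/R_k$ in the first half, with $0/0=0$. Put $\hat s=(\hat k+1)h$.

*Step 3.* In the second half, compute the lower Clopper–Pearson limit $\underline\pi$, at level $1-\alpha/2$, for $N_{\hat k}$ successes in $R_{\hat k}$ trials. Put $\hat\kappa=-h^{-1}\log(1-\underline\pi)$.

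*Step 4.* Report

$$
\hat S(t)=\min\{1,\ 1-\hat G(t\wedge\hat s)+e_n\}\,\exp\{-\hat\kappa(t-\hat s)_+\}.
$$

The mean and quantiles of $\hat S$ serve as upper confidence limits for those of $\varepsilon_T$.

### 3.3. Goodness of fit test

We reject the shape restriction $\mathcal K$ when $\hat{\mathcal K}_n$ is empty. By Theorem 4.1, this test has level $\alpha$. It is consistent against every observed law satisfying our assumptions that no margin in $\mathcal K$ can generate.

## 4. Theoretical properties of the estimators

**Theorem 4.1 (Coverage and consistency).**

*(i) For all $n$ and $h$, each of the events $\{\mathcal K_T\subset\hat{\mathcal K}_n\}$ and $\{1-F\le\hat S\text{ for all }F\in\mathcal I_T\}$ has probability at least $1-\alpha$.*

*(ii) If $\mathcal K_T$ is empty, then almost surely $\hat{\mathcal K}_n$ is eventually empty. Otherwise, with $\sup\emptyset=0$,*

$$
\sup_{F\in\hat{\mathcal K}_n}\ \inf_{F'\in\mathcal K_T}\|F-F'\|_\infty\to0\quad\text{almost surely}.
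$$

*For $\mathcal K=\mathcal L$, the same holds in the $L_1$ norm, and hence for means.*

Part (ii) needs no smoothness, and its proof applies to any uniformly strongly consistent estimators of $G$ and $M$. For the rate we use two conditions.

- **(C1)** The set $\mathcal L_T$ is nonempty, and $g$ is log-concave with $\int g<1$. The function $\log g$ is twice continuously differentiable near $s$, with $(\log g)''(s)<0$.
- **(C2)** There are no covariates, and $M$ has a log-concave density $m$ with $m(s)>g(s)$.

**Theorem 4.2 (Optimal rate).**

*(i) Under (C1), if $h\asymp n^{-1/5}$, then*

$$
\|\hat S-S^*\|_\infty+\|\hat S-S^*\|_1=O_p(n^{-2/5}).
$$

*In particular, the mean of $\hat S$ is $\mu^*+O_p(n^{-2/5})$.*

*(ii) Assume (C1) and (C2). Let $\hat\mu_n$ be any statistic with $P(\hat\mu_n\ge E\varepsilon_T)\ge1-\alpha$ under every error law with margins in $\mathcal L$. For each $\epsilon>0$ there is $c>0$, not depending on $\hat\mu_n$, such that for all large $n$*

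$$
P(\hat\mu_n\ge\mu^*+cn^{-2/5})\ge1-\alpha-\epsilon .
$$

## 5. Examples

**Example 1.** Let $P(\varepsilon_T>u,\varepsilon_C>v)=(1+e^u+e^v)^{-1}$. The margins are $f_\lambda$ with $\lambda=1$, so the true mean is 0 and the true 90% quantile is 2.20. Kendall's $\tau$ is $1/3$. Let $D$ have support $[-d,d]$. Put $q=1/(1+e^d)$, the smallest censoring probability in the design, and $r=\sqrt q$.

Here $M$ is logistic with location $\log(1-q)$, and $G=(1-q)M$. With $y=1-M$, we have $\ell=(1-q)y(1-y)/\{q+(1-q)y\}$, which is largest at $y=r/(1+r)$. Hence

$$
s=\log\frac{1-q}{r},\qquad S^*(s)=r,\qquad \kappa=\frac{1-r}{1+r}.
$$

The sharp bounds on the mean, under either $\mathcal L$ or $\mathcal I$, are

$$
\log(1-q)\le E\varepsilon_T\le\log(1-r)+q\log(1+1/r)+r/\kappa .
$$

To find $\tau_V$ we use identity (A.2) of Appendix A. Given a standard exponential frailty $\zeta$, the variables $e^{\varepsilon_T}$ and $e^{\varepsilon_C}$ are independent exponentials with rate $\zeta$. For two subjects, $B=\zeta/(\zeta+\zeta')$ is uniform, and lack of memory gives $\rho_T=\rho_C=E\{qB(1-B)\}=q/6$. So $\tau_V=(1+4q)/3$, and the sharp bounds are

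$$
\frac{1+4q}{3}-8q\int_0^1\frac{x^\kappa\,dx}{(1+rx)^2}\ \le\ \tau\ \le\ \frac{1+4q}{3}.
$$

*Table 5.1. Population bounds in Example 1. Peterson's upper bound on the mean is infinite in every row.*

| $q$ | Mean | 90% quantile | Peterson's upper bound on this quantile | Kendall's $\tau$ |
|---|---|---|---|---|
| 0.04 | $[-0.04,\ 0.15]$ | $[2.16,\ 2.61]$ | 2.67 | $[0.23,\ 0.39]$ |
| 0.09 | $[-0.09,\ 0.33]$ | $[2.10,\ 3.15]$ | 4.41 | $[0.11,\ 0.45]$ |
| 0.16 | $[-0.17,\ 0.62]$ | $[2.02,\ 3.98]$ | $\infty$ | $[-0.05,\ 0.55]$ |
| 0.25 | $[-0.29,\ 1.08]$ | $[1.91,\ 5.23]$ | $\infty$ | $[-0.27,\ 0.67]$ |

In the first two rows the sign of the association is identified without a copula. In this example that is mainly due to the range of the covariates: without a shape restriction, the infimum of $\tau$ is $(1-8q)/3$.

**Example 2.** Suppose there are no covariates, and the errors are independent exponentials with rate $1/2$. Then $s=0$ and $\kappa=1/2$, so $F^*$ is the true margin. The Kaplan–Meier limit is therefore the most optimistic curve that log-concavity allows. Theorem 2.3 gives the sharp bound $\tau\ge-1/3$, against an infimum of $-1$ without the shape restriction.

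## 6. Concluding remarks and future research

Log-concavity of the errors bounds the whole survival curve under arbitrary dependence, and the restriction can be tested. A curve fitted with a parametric copula can be reported next to these bounds, to show how much of it is due to the parametric choices.

Three questions remain open. First, when $M\notin\mathcal L$, we have no formula for the upper envelope of $\mathcal L_j$. The function $F^{\max}$ is then a valid bound, which we have shown to be sharp only for $\mathcal I_j$. Second, Theorem 4.2 treats a known transformation and subjects with $D=d_+$. The rate with estimated $H$, administrative censoring and a continuous index is not determined here. Third, joint log-concavity of the errors may narrow the bounds further.

## Appendix A. Proofs of the results in Section 2

### Proof of Proposition 2.1

(Step 1) *Necessity.* A compatible law and the true law give the same distribution to $\min(\varepsilon_T,\varepsilon_C+d)$ and its label, for all $d$ in a dense subset of the support of $D$. The minimum is continuous in $d$, so its distribution agrees for every $d$ in the support. In particular, $V_T$ has distribution function $M_T$ under both laws. Since $\varepsilon_T\ge V_T$, we get $F_T\le M_T$.

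When $\delta=1$, the observed residual equals both $\varepsilon_T$ and $V_T$. Letting $d\to d_+$ through the dense subset shows that, under the compatible law,

$$
P(\varepsilon_T\in B,\ \varepsilon_T=V_T)\ge\int_Bg_T\quad\text{for all Borel sets }B. \tag{A.1}
$$

Hence $F_T-G_T$ is nondecreasing. The argument for $C$ is symmetric.

(Step 2) *Sufficiency.* Start from the true errors. On the event $\{\gamma>d_+\}$, the variable $V_T$ has the subprobability law $\mu=d(M_T-G_T)$. By (2.3), $\nu=d(F_T-G_T)$ is a measure of the same mass, whose distribution function lies below that of $\mu$. Take any coupling $\Pi$ of $\mu$ and $\nu$ concentrated on $\{(c,t):c\le t\}$. The comonotone coupling is one such.

On $\{\gamma>d_+\}$, replace $\varepsilon_T$ by a draw from $\Pi(\cdot\mid c=V_T)$ and label ties as censored. On the disjoint event $\{\gamma<d_-\}$, treat $\varepsilon_C$ in the same way and label ties as events. The new margins are $F_T$ and $F_C$. Almost surely, neither $(V,\delta)$ nor $(V_T,V_C)$ has changed. ∎

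### Proof of Theorem 2.1

Every exponential function that majorizes $g$ almost everywhere does so at all Lebesgue points of $g$. Thus $\tilde g\ge g$ almost everywhere. If $\tilde g$ is finite, it is log-concave and upper semicontinuous.

A log-concave density is the infimum of its exponential majorants. It therefore majorizes $g$ almost everywhere if and only if it majorizes $\tilde g$. This requires $\int\tilde g\le1$. If $\int\tilde g=1$, the only candidate is $F^*$, and the claims follow.

If $\int\tilde g<1$, apply Lemma D.1. Every $F\in\mathcal L_j$ has hazard at least that of $F^*$, so $F^*\le F\le M$. Conversely, if $F^*\le M$, the lemma shows that $F^*\in\mathcal L_j$. Finally, $M$ always satisfies (2.3). ∎

### Proof of Theorem 2.2

(Step 1) Let $\lambda_k(v)=\operatorname{ess\,sup}_{u<v}g(u)e^{\Lambda_k(u)}$. It is nondecreasing in $v$ and, by induction, in $k$. Also $\lambda_k\ge ge^{\Lambda_k}$ almost everywhere.

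Take $F\in\mathcal I$ with $F<1$ and $F-G$ nondecreasing. Let $\lambda_F$ be its nondecreasing hazard and $\Lambda_F$ its cumulative hazard. If $\Lambda_k\le\Lambda_F$, then $ge^{\Lambda_k}\le\lambda_F$ almost everywhere. Hence $\lambda_k\le\lambda_F$ and $\Lambda_{k+1}\le\Lambda_F$. By induction, $F^{\min}\le F$. In particular, $F^{\min}\le M$ if $\mathcal I_j$ is nonempty.

Conversely, suppose that $F^{\min}\le M$. Then $\Lambda=\lim\Lambda_k$ is finite. By monotone convergence, it is the integral of the nondecreasing function $\lambda=\lim\lambda_k$, and $\lambda e^{-\Lambda}\ge g$ almost everywhere. Since $\int g>0$, we have $\Lambda(t)\to\infty$ as $t\to\infty$. Thus $F^{\min}\in\mathcal I_j$.

(Step 2) We have $\mathsf AF\le F$ and $\mathsf BF\le F$. If $F'\in\mathcal I_j$ and $F'\le F$, then $F'\le\mathsf AF$ and $F'\le\mathsf BF$. So the sequence $M,\mathsf AM,\mathsf{BA}M,\dots$ decreases to a limit $F^{\max}$ that lies above every member of $\mathcal I_j$.

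The terms produced by $\mathsf A$ show that $-\log(1-F^{\max})$ is convex. Those produced by $\mathsf B$ show that $F^{\max}-G$ is nondecreasing. Since $F^{\min}\le F^{\max}\le M$, the limit is a distribution function and belongs to $\mathcal I_j$.

(Step 3) Let $g$ be log-concave. If $\int g=1$, then $F^{\min}=F^*=G$. Otherwise Step 1 gives $F^{\min}\le F^*$, and Lemma D.1 gives the reverse inequality. If $M\in\mathcal I$, then $M\in\mathcal I_j$, so $F^{\max}=M$. ∎

### Proof of Theorem 2.3

(Step 1) Put $a=\max(u,v+d_-)$ and $b=\max(v,u-d_+)$. Then $a-b\in[d_-,d_+]$, and

$$
P(V_T>u,\ V_C>v)=P\{\min(\varepsilon_T,\varepsilon_C+a-b)>a\}.
$$

By the proof of Proposition 2.1, the right side is the same for all compatible laws. Hence the law of $(V_T,V_C)$ is identified.

(Step 2) Fix a compatible law with continuous margins, and mark an independent copy by primes. Put $\rho_j=P(V_j<V_j',\ \varepsilon_j>\varepsilon_j')$. We claim that

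$$
\tau=\tau_V-4\rho_T-4\rho_C. \tag{A.2}
$$

By (2.2), $d_-\le V_T-V_C\le d_+$ always holds. Suppose that $V_T<V_T'$ and $\varepsilon_T>\varepsilon_T'$. Then $\varepsilon_T>V_T$, which forces $\varepsilon_C=V_C=V_T-d_+$. Therefore

$$
\varepsilon_C=V_C<V_T'-d_+\le V_C'\le\varepsilon_C'.
$$

So, if passing from $(V_T,V_C)$ to the errors reverses the order of the two subjects in the $T$ coordinate, it preserves their order in the $C$ coordinate and turns a concordant pair into a discordant one. The same holds with $T$ and $C$ exchanged. If neither order is reversed, concordance is unaffected. The probability of discordance thus increases by exactly $2\rho_T+2\rho_C$, which proves (A.2).

(Step 3) For every $v$, we have $P(V_j<v<\varepsilon_j)=M_j(v)-F_j(v)$. The event defining $\rho_j$ is contained in $\{V_j<V_j'<\varepsilon_j\}$, and contains $\{V_j<V_j'=\varepsilon_j'<\varepsilon_j\}$. With (A.1), this gives

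$$
\int(M_j-F_j)\,dG_j\le\rho_j\le\int(M_j-F_j)\,dM_j. \tag{A.3}
$$

(Step 4) Use the construction in Proposition 2.1. With the comonotone coupling, two subjects whose $j$th errors were both redrawn keep their order. This gives equality on the left of (A.3).

The gap on the right of (A.3) is $P(V_j<V_j'<\varepsilon_j\le\varepsilon_j')$. On this event both errors were redrawn, so it has probability zero under the coupling of Lemma D.2.

Along mixtures of the two couplings, $\tau$ is a polynomial in the mixing weight, so every intermediate value occurs. Finally, $\tau_-$ and $\tau_+$ are nondecreasing in each $F_j$. Parts (i) and (ii) now follow from Theorems 2.2 and 2.1. ∎

### Proof of Theorem 2.4

Write $Y=\varepsilon_T$, $B=\{\Delta=1\}$ and $p=1-q$, and let $Q$ be the quantile function of $Y$. We use nothing about $B$ except its probability. Since $-Y$ is also log-concave, it suffices to bound $EY-m_1$ from above.

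(Step 1) *Reduction to an interval.* The number $m_1$ lies between the means of the lowest and highest fractions $p$ of the law of $Y$. Hence, for some $u\in[0,q]$, the event $J=\{Q(u)<Y<Q(u+p)\}$ satisfies $E(Y\mid J)=m_1$. If $u=0$ or $u=q$, then $B=J$ almost surely. Otherwise

$$
\{Y-Q(u)\}\{Y-Q(u+p)\}(I_B-I_J)\ge0 .
$$

Taking expectations gives $\operatorname{Var}(Y\mid J)\le\sigma_1^2$.

If $u=q$, then $EY\le m_1$ and we are done. Otherwise, condition on $Y>Q(u)$. This preserves log-concavity and does not lower the mean. It turns $J$ into a lower tail whose complement has probability $q'\in(0,q]$. With $a=\log(1/q)$,

$$
K(q)^{-2}=e^a\left[\left\{\frac{\sinh(a/2)}{a/2}\right\}^2-1\right],
$$

so $K$ is increasing in $q$. It therefore suffices to treat $B=\{Y\le Q(p)\}$.

(Step 2) *Comparison with the exponential law.* The cumulative hazard of $Y$ is convex. So $Y=\psi(\mathcal E)$, with $\mathcal E$ standard exponential and $\psi$ increasing and concave, and $B=\{\mathcal E\le a\}$. Let $R$ have the law of $a-\mathcal E$ given $B$. Then

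$$
ER=a/p-1,\qquad \operatorname{Var}R=1-qa^2/p^2 .
$$

The function $\chi(x)=\psi(a)-\psi(a-x)$ is convex, and $\chi(x)/x$ is nondecreasing and at least $\psi'(a-)$. Put $\theta=E\chi(R)/ER$, so that $\theta\ge\psi'(a-)$.

The function $\chi(x)-\theta x$ has mean zero under the law of $R$, and changes sign at most once, from negative to positive. Since $\chi(x)+\theta x$ is increasing, $E\{\chi(R)^2-\theta^2R^2\}\ge0$. Hence $\sigma_1^2\ge\theta^2\operatorname{Var}R$.

Concavity gives $E(Y\mid B^c)\le\psi(a)+\theta$, while $m_1=\psi(a)-\theta ER$. Therefore

$$
EY-m_1=q\{E(Y\mid B^c)-m_1\}\le\frac{q\theta a}{p}
\le\frac{qa\,\sigma_1}{p\,(\operatorname{Var}R)^{1/2}}=K(q)\sigma_1 .
$$

(Step 3) *Sharpness.* Equality holds when $Y$ is standard exponential and $B=\{Y\le a\}$. This case is a limit of models (2.1) without covariates or administrative censoring. Take $\varepsilon_C$ independent of $Y$ and normal, with variance tending to zero and mean chosen so that the censoring probability is $q$. ∎

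## Appendix B. Proof of Theorem 4.1

(Step 1) An empirical distribution function is within $e$ of its expectation, uniformly, with probability at least $1-2\exp(-2ne^2)$ (Massart, 1990). This applies to $\hat M$, and also to $\hat G$ after moving censored observations to $+\infty$. Each bound fails at $e=e_n$ with probability at most $\alpha/2$. This proves the first claim in (i).

Put

$$
\pi_k=\frac{G\{(k+1)h\}-G(kh)}{1-G(kh)} .
$$

Given $R_k$, the count $N_k$ is binomial with success probability $\pi_k$. The halves are independent, so $P(\underline\pi\le\pi_{\hat k})\ge1-\alpha/2$.

The hazard of any $F\in\mathcal I_T$ is nondecreasing, and is at least $g/(1-G)$ almost everywhere. Beyond $\hat s$ it is therefore at least the average of $g/(1-G)$ over cell $\hat k$, which equals $-h^{-1}\log(1-\pi_{\hat k})$. Also $1-F\le1-G$. Hence $1-F\le\hat S$ whenever $\underline\pi\le\pi_{\hat k}$ and $\|\hat G-G\|_\infty\le e_n$.

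(Step 2) Fix a sample path on which $\hat G$ and $\hat M$ converge uniformly. Let $F_n\in\hat{\mathcal K}_n$ along a subsequence. All claims in (ii) follow if a further subsequence converges, in the stated norms, to a member of $\mathcal K_T$.

Choose $a<b$ with $G(b)-G(a)=2c>0$. Eventually $1-F_n(b)\le(1-c)\{1-F_n(a)\}$. Log-concavity of $1-F_n$ then gives

$$
1-F_n(t)\le(1-c)^{(t-b)/(b-a)},\qquad t\ge b .
$$

Together with $\limsup F_n\le M$, this shows tightness.

Let $F$ be a weak limit along a further subsequence. Then $F\le M<1$, the function $F-G$ is nondecreasing, and $-\log(1-F)$ is finite and convex. So $F\in\mathcal I_T$ and $F$ has a density. The convergence is uniform because $F$ is continuous.

If log-concave densities $f_n$ converge in distribution to a density $f$, then $f$ is log-concave and $\int e^{c'|t|}|f_n-f|\to0$ for some $c'>0$ (Cule and Samworth, 2010, Proposition 2). For $\mathcal K=\mathcal L$, this gives $F\in\mathcal L_T$ and $\|F_n-F\|_1\to0$. ∎

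## Appendix C. Proof of Theorem 4.2

Below, $c$ and $C$ are positive constants that depend only on the true law, $\alpha$ and the constants in $h\asymp n^{-1/5}$.

(Step 1) Near $s$ we have $(\log\ell)'=(\log g)'+\ell$. Since $\ell'(s)=0$, it follows that $(\log\ell)''(s)=(\log g)''(s)<0$.

The maximizer $s$ is unique. Indeed, by Lemma D.1 two maximizers give the same $F^*$, so $\log g$ would be linear between them. As $\ell$ is upper semicontinuous and vanishes at $\pm\infty$,

$$
c\min\{(t-s)^2,1\}\le\kappa-\ell(t)\le C(t-s)^2\qquad\text{for all }t. \tag{C.1}
$$

(Step 2) *The selected cell.* Let $q=1-\int g$, and let cell $k_0$ contain $s$. Since $-\log(1-\pi_k)$ is the integral of $\ell$ over cell $k$, we have $\pi_k\le\kappa h$ and $\sum_k\pi_k\le\log(1/q)$. By (C.1), for small $h$ and $i=|k-k_0|$ above a fixed constant,

$$
\pi_{k_0}-\pi_k\ge ch\min(i^2h^2,1).
$$

With probability tending to one, each half contains at least $qn/4$ censored subjects, and then all $R_k\ge qn/4$. Moreover,

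$$
E\{(N_k/R_k-\pi_k)^2I(R_k\ge qn/4)\}\le C\pi_k/n .
$$

Cell $k$ can be selected only if its estimate, or that of cell $k_0$, is in error by at least $(\pi_{k_0}-\pi_k)/2$. For fixed large $L$, Chebyshev's inequality gives

$$
P(|\hat k-k_0|\ge L)\le o(1)+C\sum_{i\ge L}\frac1{nh^5i^4}+\frac C{nh^2}\le CL^{-3}+o(1).
$$

Hence $\hat s-s=O_p(h)$.

(Step 3) *Proof of (i).* In the second half, $\hat\pi=N_{\hat k}/R_{\hat k}$ satisfies $\hat\pi=\pi_{\hat k}+O_p\{(h/n)^{1/2}\}$. Chebyshev's inequality, applied to the equation defining the Clopper–Pearson limit, gives

$$
0\le\hat\pi-\underline\pi\le\{2\hat\pi/(\alpha R_{\hat k})\}^{1/2}.
$$

With (C.1) and Step 2, we obtain

$$
\hat\kappa=\kappa+O_p(h^2)+O_p\{(nh)^{-1/2}\}=\kappa+O_p(n^{-2/5}).
$$

Define $S^\circ(t)=\{1-G(t\wedge\hat s)\}e^{-\kappa(t-\hat s)_+}$. It equals $S^*$ to the left of $s\wedge\hat s$. By (C.1), $|\log(S^\circ/S^*)|\le C|\hat s-s|^3$ everywhere. So $S^\circ-S^*$ is $O_p(n^{-3/5})$ in both norms.

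For $t\le\hat s$, we have $|\hat S-S^\circ|\le|\hat G-G|+\min(G,e_n)$. The left tail of $G$ decays at least exponentially, and $E|\hat G-G|\le(G/n)^{1/2}$. This part is therefore $O_p(n^{-1/2}\log n)$ in both norms.

For $t>\hat s$, both $\hat S$ and $S^\circ$ are exponential functions. Their initial values differ by $O_p(n^{-1/2})$, and their rates differ by $O_p(n^{-2/5})$. Since $\kappa>0$, part (i) follows.

(Step 4) *Proof of (ii).* For small $b>0$, let $F_b$ have hazard $\ell\{t\wedge(s-b)\}$ and density $f_b$. This density equals $g$ up to $s-b$ and is exponential afterwards. It is log-concave, because

$$
(\log g)'(s-b)+\ell(s-b)=(\log\ell)'(s-b)\ge0 .
$$

Also $F_b\le F^*\le M$. By (C.1), $1-F_b(t)\ge S^*(t)\exp\{cb^2(t-s)_+\}$. So the mean of $F_b$ is at least $\mu^*+cb^2$.

On $[s-b,\infty)$, the function $\log g-\log f_b$ is concave. It starts at zero with slope $O(b)$, and its second derivative is at most $-c$ near $s$. Hence $(g-f_b)_+$ is $O(b^2)$, and it vanishes outside an interval of length $O(b)$ starting at $s-b$.

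Let $P_b$ be the law of $(Y,\delta)$ with event subdensity $g_b=\min(g,f_b)$ and censoring subdensity $m-g_b$. The pair $(F_b,M)$ satisfies (2.3) for $P_b$. Without covariates, the construction in Proposition 2.1 uses only $(Y,\delta)$. It therefore yields an error law that generates $P_b$ and has the log-concave margins $F_b$ and $M$.

By (C2), both $g$ and $m-g$ are bounded away from zero near $s$. Thus

$$
\chi^2(P_b,P)=\int(g-g_b)^2\left(\frac1g+\frac1{m-g}\right)\le Cb^5 .
$$

Take $b=b_0n^{-1/5}$. The total variation distance between the $n$-fold products is at most $\{\exp(Cb_0^5)-1\}^{1/2}$, which is below $\epsilon$ for small $b_0$. Under $P_b$, the event $\{\hat\mu_n\ge\mu^*+cb^2\}$ has probability at least $1-\alpha$. Under $P$ it therefore has probability at least $1-\alpha-\epsilon$. ∎

## Appendix D. Lemmas

**Lemma D.1.** *Suppose that $0<\int\tilde g<1$. Then $\ell$ attains its maximum, and $f^*$ in (2.4) is a log-concave density with $f^*\ge\tilde g$. If $F\in\mathcal I$ satisfies $F<1$ and has density $f\ge\tilde g$ almost everywhere, then its hazard is almost everywhere at least that of $F^*$. In particular, $F^*$ does not depend on the choice of $s$.*

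*Proof.* An integrable log-concave function with positive integral is bounded and vanishes at $\pm\infty$. Its upper semicontinuous version is continuous on the interval where it is positive. Since $1-\tilde G$ is continuous and bounded away from zero, $\ell$ has the same properties and attains its maximum. Also $\int f^*=\tilde G(s)+\tilde g(s)/\kappa=1$.

We have

$$
\log\tilde g(t)\le\log\kappa+\log\{1-\tilde G(t)\},
$$

with equality at $s$. On each side of $s$ where $\tilde g$ is positive, the right side has one-sided derivative $-\kappa$ at $s$. Hence the right derivative of $\log\tilde g$ at $s$ is at most $-\kappa$, and concavity gives $f^*\ge\tilde g$. Likewise the left derivative is at least $-\kappa$, so $\log f^*$ is concave. If $\tilde g$ vanishes on one side of $s$, the corresponding conclusion is immediate.

For $F$ as stated, $1-F\le1-\tilde G$, so its hazard is at least $\ell$ almost everywhere. The hazard is nondecreasing, and $\ell$ is continuous at $s$ from at least one side. It is therefore at least $\kappa$ on $(s,\infty)$. ∎

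The coupling in the next lemma is that of Arnold et al. (2020) and Nutz and Wang (2022). We include a proof of the property we need.

**Lemma D.2.** *Let $\mu,\nu$ be finite atomless measures of equal mass, with distribution functions $\mu(t),\nu(t)$. Suppose that $U(t)=\mu(t)-\nu(t)\ge0$. Then they have a coupling $\Pi$ concentrated on $\{c\le t\}$ such that*

$$
\Pi\{(c',t'):c'\le c<t'\le t\}=0\qquad\text{for }\Pi\text{-almost all }(c,t).
$$

*Proof.* Define the continuous function

$$
L(c,t)=\begin{cases}\mu(c)-\min_{[c,t]}U,& c\le t,\\ \nu(t),& c\ge t.\end{cases}
$$

Every rectangle is a finite union of rectangles of three kinds, and $L$ has a nonnegative increment on each.

- On a rectangle in $\{c\ge t\}$, the increment is zero.
- On a rectangle in $\{c\le t\}$, $\min_{[c,t]}U$ is the minimum of a nondecreasing function of $c$ and a nonincreasing function of $t$. Its increment is therefore nonpositive.
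- On a square $[a,b]^2$, the increment is $\nu(b)-\mu(a)+\min_{[a,b]}U$. This is nonnegative because $U\ge\mu(a)-\nu(b)$ on $[a,b]$.

Since $U$ vanishes at $\pm\infty$, $L$ is the distribution function of a coupling $\Pi$ of $\mu$ and $\nu$. The identity $L(t,t)=\nu(t)$ shows that $\Pi$ is concentrated on $\{c\le t\}$.

The measure in the statement equals $U(c)-\min_{[c,t]}U$. If it is positive, then $U(z)<U(c)$ for some $z\in(c,t)$. For $(c',t')$ near $(c,t)$, the minimum of $U$ over $[c',t']$ then does not depend on $c'$. So $L$ has zero increments near $(c,t)$, and this point lies outside the support of $\Pi$. ∎
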